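\documentclass[12pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sloc}{s_{\mathrm{loc}}}
\newcommand{\off}{\mathrm{off}}

\title{Dimension-free and local posterior contraction for the chain graph spike-and-slab LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian chain graph separates the direct effects of $p$ predictors on $q$ outcomes from the residual dependence among those outcomes.
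For a graph with $s$ edges, Shen, Sol\'is-Lemus and Deshpande gave the squared contraction rate $\max\{p,q,s\}\log(pq)/n$ for the spike-and-slab LASSO posterior.
We show that the same posterior attains the squared rate $s\log(npq)/n$ for the regression function and the off-diagonal precision entries, with an extra $q/n$ for the diagonal.
These rates are minimax optimal in polynomially sparse regimes, and the first allows both $p$ and $q$ to grow almost exponentially in $n$.
In standardized loss, they require neither a bounded spectrum nor an eigenvalue floor in the prior.
For well-conditioned models we prove more: the cost of a residual edge for estimating the direct effects decays geometrically with its distance from the affected outcomes.
With banded residual graphs, the posterior therefore learns the direct effects at the rate available when the precision matrix is known.
\end{abstract}

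\section{Introduction}

\subsection{Motivation: many predictors and many outcomes}

A microbiome study may record hundreds of taxa and thousands of host features on a few hundred subjects.
Usually only a handful of features are expected to act directly on a taxon, with the remaining associations transmitted through interactions between taxa.
One would hope that the difficulty of finding the direct effects depends on how many there are, and hardly at all on how many irrelevant variables were measured.

\subsection{Direct effects and the existing guarantee}

The Gaussian chain graph model takes independent observations
\begin{equation}\label{eq:model}
y_i\sim N(\Omega^{-1}\Psi^\top x_i,\Omega^{-1}),\qquad i=1,\dots,n.
\end{equation}
The $p\times q$ matrix $\Psi$ holds the direct effects, $\Omega$ is the residual precision matrix, and $B=\Psi\Omega^{-1}$ holds the marginal effects.
Let $X$ and $Y$ have rows $x_i^\top$ and $y_i^\top$.
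Suppose that the truth $(\Psi_0,\Omega_0)$ has $s^\Psi$ direct effects and $s^\Omega$ residual edges, and let $s=\max\{1,s^\Psi+s^\Omega\}$.

Shen, Sol\'is-Lemus and Deshpande (2022), hereafter SSD, proposed the chain graph spike-and-slab LASSO (cgSSL) for this model.
Their Theorem 1 bounds both $n^{-1}\|X(B-B_0)\|_F^2$ and $\|\Omega-\Omega_0\|_F^2$, under the posterior, by a multiple of
\begin{equation}\label{eq:old}
\max\{p,q,s\}\log(pq)/n.
\end{equation}
It assumes that this quantity vanishes, so it excludes $p\ge n$ and $q\ge n$ even when the graph has a single edge.
It also assumes bounded spectra and restricts the prior to $\Omega\succ\tau I$.
SSD conjectured that such eigenvalue bounds may be necessary.

\subsection{Our contributions}

Write $N=\max\{n,p,q\}$ and $L=\log N$.
Our results cover a class of priors containing every tuning in SSD's theorem, as well as suitable Beta hyperpriors.

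Theorem~\ref{thm:global} replaces \eqref{eq:old} by $sL/n$, adding $q/n$ only for the diagonal of $\Omega$.
It is non-asymptotic and holds for every normalized design and every graph shape.
The prior needs no floor, and the condition number of $\Omega_0$ may grow polynomially in $N$.
The theorem also yields an oracle inequality under misspecification.

Theorem~\ref{thm:local} goes further for the direct effects and the regression function in well-conditioned models.
It replaces $s$ by a count in which residual edges are discounted geometrically by their distance from the directly affected outcomes.
For autoregressive residuals, where $s^\Omega\asymp q$, the squared rate becomes $(1+s^\Psi)L/n$.
Proposition~\ref{prop:lower} supplies lower bounds.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:prior} describes the prior.
We state the results in Section~\ref{sec:theory} and discuss their limits in Section~\ref{sec:discussion}.
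All proofs appear in the Supplementary Materials below.

\section{Background}\label{sec:background}

\subsection{Related graphical models}

Model \eqref{eq:model} is also called a partial Gaussian graphical model or a Gaussian conditional random field.
Yuan and Zhang (2014) analyzed its $\ell_1$-penalized likelihood.
Gan et al.\ (2022) used spike-and-slab LASSO priors and bounded the error of points with high posterior density, which is a different question from locating the posterior mass.

Without predictors, Rothman et al.\ (2008) obtained the squared Frobenius rate $(q+s)\log q/n$ for a penalized estimator.
They also observed that working with correlations removes the term linear in $q$ from the operator norm error.
Banerjee and Ghosal (2015) and Sagar et al.\ (2021) proved posterior contraction at the squared rate $(q+s)\log q/n$.
Banerjee et al.\ (2021) survey this literature, including work that avoids an eigenvalue floor in the predictor-free problem.

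\subsection{Spike-and-slab asymptotics}

The spike-and-slab LASSO is due to Ro\v{c}kov\'a and George (2018).
Ning et al.\ (2020) and Shen and Deshpande (2022) studied multivariate regression with sparse $B$, in place of sparse $\Psi$.
The latter obtained the analogue of \eqref{eq:old} without $p$ in the maximum, but retained $q$, the spectral bounds and the floor.
The varying-coefficient results of Ghosh and Deshpande (2026) likewise assume a bounded spectrum and have a squared rate of order at least $q\log n/n$.
For the posterior in \eqref{eq:model} with sparse $\Psi$, we know of no published improvement on \eqref{eq:old}.

\section{The cgSSL prior}\label{sec:prior}

Throughout, $n\ge2$ and the columns $X_j$ of the fixed design satisfy $\|X_j\|^2\le n$.
We write $Y_k$ for the columns of $Y$ and $\vt=(\Psi,\Omega)$ for the parameter.
The operator norm is $\|\cdot\|_2$, and $\|\cdot\|_\off$ is the Frobenius norm of the off-diagonal part.

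Let $\cE$ be the set of possible edges: $pq$ predictor--outcome pairs and $Q=q(q-1)/2$ outcome pairs.
The prior first draws a slab set $S\subset\cE$ from a distribution $\pi$.
Given $S$, the entries are drawn independently.
Each $\psi_{jk}$ is Laplace with rate $\lambda_1$ if its edge is in $S$, and with rate $\lambda_0$ otherwise.
Each $\omega_{kk'}$ with $k<k'$ is treated likewise with rates $\xi_1$ and $\xi_0$, and $\omega_{kk}\sim\mathrm{Exp}(\xi_1)$.
The joint law is then conditioned on $\Omega\succ0$.

SSD include the two kinds of edges independently with probabilities $\theta$ and $\eta$.
Their theorem uses, for fixed $a,a',b>0$ and $b'>1/2$,
\begin{equation}\label{eq:tuning}
\begin{aligned}
\tfrac{1-\theta}{\theta}&\asymp(pq)^{2+a'},&\lambda_0&\asymp\max\{n,pq\}^{2+b'},&\lambda_1&\asymp1/n,\\
\tfrac{1-\eta}{\eta}&\asymp\max\{Q,pq\}^{2+a},&\xi_0&\asymp\max\{Q,pq,n\}^{4+b},&\xi_1&\asymp1/\max\{Q,n\}.
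\end{aligned}
\end{equation}

\section{Asymptotic theory}\label{sec:theory}

\subsection{Proof strategy}

The usual prior mass argument (Ghosal et al., 2000) pays for all $q$ diagonal entries, so we work with the posterior directly.
First, we absorb the spike coordinates into a shift of the diagonal.
This compares the posterior with its point-mass counterpart without using any eigenvalue.
Second, we cancel the marginal likelihoods of isolated outcomes from Bayes' formula.
A rescaling argument shows that attaching such an outcome to the graph gains too little to pay for the new edge.
Third, we use concavity of the log-likelihood in the Fisher metric.
For the local result, we condition on the distant part of $\Omega$ and bound the error inside a ball of the graph by the error near its boundary.

Several ingredients are borrowed.
Controlling model size by a first moment follows Castillo et al.\ (2015), and the convexity step is in the spirit of Rothman et al.\ (2008).
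The decay of inverses of sparse matrices is due to Demko et al.\ (1984).
Our summation over balls is a discrete form of the Caccioppoli and hole-filling arguments of elliptic regularity.

\subsection{Dimension-free contraction}

Let $S_0\subset\cE$ be the true edge set, and from now on let $s\ge1$ be any integer with $|S_0|\le s$.
Fix a constant $A\ge2$ and a scale $\kappa\in[1,N^A]$.
\begin{itemize}
\item[\textbf{B1}] Edge weights: there are numbers $\varpi_e$ with $\sum_{e\in\cE}\varpi_e\le N^{-1/A}$ such that
$N^{-A}\le\pi(S\cup\{e\})/\pi(S)\le\varpi_e$ whenever $e\notin S$.
\item[\textbf{B2}] Slabs and spikes: $N^{-A}\le\lambda_1,\xi_1\le1$, $\lambda_0\ge20npq\kappa$ and $\xi_0\ge20nq^2\kappa^2$.
Point-mass spikes are allowed.
\item[\textbf{B3}] Scale of the truth: $\Omega_0\succ0$, and $|\psi_{0,jk}|\le1/\lambda_1$, $\omega_{0,kk}\le1/\xi_1$ and $\E_0\|Y_k\|^2\le n\kappa^2$ for all $j,k$.
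\end{itemize}
A $\mathrm{Beta}(1,b)$ hyperprior on the inclusion probability of $D$ edges gives the ratio $(j+1)/(b+D-j-1)$ when $j$ of them are present.
So, for large $N$, B1 covers $\theta\sim\mathrm{Beta}(1,(pq)^2N^a)$ and $\eta\sim\mathrm{Beta}(1,q^4N^a)$ for any fixed $a>0$.

Call an outcome \emph{isolated} if no edge of $S_0$ meets it.
Put $K=\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}$, and let $K^\circ$ be $K$ with the diagonal entries of isolated outcomes set to zero.
Our standardized loss is
\[
\ell(\vt,\vt_0)=n^{-1}\|X(B-B_0)\Omega_0^{1/2}\|_F^2+\|K^\circ\|_F^2+\|K\|_2^2 .
\]

\begin{theorem}[Posterior contraction]\label{thm:global}
Under B1--B3, there are $c,C>0$ depending only on $A$ such that, for every $r\in[sL,cn]$,
\begin{align*}
\E_0\Pi\big(\ell(\vt,\vt_0)>Cr/n\mid Y\big)&\le Ce^{-r},\\
\E_0\Pi\big(\|K\|_F^2>C(q+r)/n\mid Y\big)&\le Ce^{-r}.
\end{align*}
\end{theorem}

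The proof rests on a bound for the model size in which neither $p$ nor $q$ appears additively.

\begin{lemma}[Dimension recovery]\label{lem:dim}
In the setting of Theorem~\ref{thm:global}, $\E_0\Pi(|S|>Cr/L\mid Y)\le Ce^{-r}$.
\end{lemma}

Assumption B3 confines the spectrum only to a polynomial range.
Under \eqref{eq:tuning}, for example, it admits $\Psi_0=0$ with any $\Omega_0$ whose eigenvalues lie in $[1/n,1/\xi_1]$.
Constant eigenvalue bounds are thus unnecessary for contraction in standardized loss.
They enter only when converting units:
\begin{equation}\label{eq:units}
\begin{gathered}
\|X(B-B_0)\|_F^2\le\|\Omega_0^{-1}\|_2\,\|X(B-B_0)\Omega_0^{1/2}\|_F^2,\\
\|\Omega-\Omega_0\|_\off\le\|\Omega_0\|_2\|K^\circ\|_F,\qquad
\|\Omega-\Omega_0\|_\bullet\le\|\Omega_0\|_2\|K\|_\bullet\quad(\bullet=2,F).
\end{gathered}
\end{equation}

\begin{corollary}[The setting of SSD]\label{cor:ssd}
Suppose that $\|\Psi_0\|_2\le a_1$ and that the eigenvalues of $\Omega_0$ lie in $[1/b_2,1/b_1]$, for fixed positive $a_1,b_1,b_2$.
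Use the tuning \eqref{eq:tuning}, with or without a fixed floor $\tau<1/b_2$.
Let $n\to\infty$ with $\log n\lesssim\log(pq)$ and $\epsilon_n^2:=s\log(pq)/n\to0$.
Then there is a constant $M$ such that, uniformly over these truths, the expected posterior probability of
\[
\frac{\|X(B-B_0)\|_F^2}{n}+\|\Omega-\Omega_0\|_\off^2+\|\Omega-\Omega_0\|_2^2\le M\epsilon_n^2,
\qquad
\|\Omega-\Omega_0\|_F^2\le M\Big(\frac qn+\epsilon_n^2\Big)
\]
tends to one.
\end{corollary}

Corollary~\ref{cor:ssd} implies SSD's Theorem 1.
To recover the coefficients themselves, let $\phi^2(k)$ be the minimum of $\|Xv\|^2/(n\|v\|^2)$ over non-zero $v$ with at most $k$ non-zero entries.

\begin{corollary}[Coefficient recovery]\label{cor:coef}
In the setting of Theorem~\ref{thm:global}, with $\phi=\phi(Cr/L)$, the bounds
\[
\|(B-B_0)\Omega_0^{1/2}\|_F^2\le\frac{Cr}{n\phi^2},\qquad
\|(\Psi-\Psi_0)\Omega_0^{-1/2}\|_F^2\le\frac{Cr}{n}\Big(\frac1{\phi^2}+\|B_0\Omega_0^{1/2}\|_2^2\Big)
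\]
hold outside a set of expected posterior probability at most $Ce^{-r}$.
\end{corollary}

The exponential tails also let us drop exact sparsity and correct specification.

\begin{corollary}[Oracle inequality]\label{cor:oracle}
Assume B1--B2, and let $Y$ have an arbitrary law $P$.
For every $\vt_0$ with at most $s$ edges that satisfies B3,
\[
\E_P\int\min\{\ell(\vt,\vt_0),1\}\,\Pi(d\vt\mid Y)\le C\,\frac{sL+\mathrm{KL}(P\,\|\,P_{\vt_0})}{n}.
\]
\end{corollary}

\subsection{Local contraction of the direct effects}

A connected residual graph has $s\ge q-1$, so Theorem~\ref{thm:global} still charges the direct effects for every outcome.
Our second theorem removes this charge under one more assumption.
\begin{itemize}
\item[\textbf{B4}] Conditioning: the eigenvalues of $\Omega_0$ lie in $[1/A,A]$, and $\|X\Psi_0\|_2^2\le An$.
\end{itemize}
Let $U_0$ be the set of outcomes that receive a direct effect.
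For a residual edge $e$, let $d(e)\in\{0,1,\dots,\infty\}$ be the distance from its nearer endpoint to $U_0$ in the true residual graph.
Set $d(e)=0$ for a direct effect.

\begin{theorem}[Local contraction]\label{thm:local}
Under B1--B4, there are $\beta\in(0,1)$ and $c,C>0$ depending only on $A$ such that, if $sL\le cn$ and
\[
\sloc=1+\sum_{e\in S_0}\beta^{d(e)},
\]
then the following hold outside a set of expected posterior probability at most $C/N$:
\[
\frac{\|X(B-B_0)\|_F^2}{n}\le\frac{C\sloc L}{n},\qquad
\|B-B_0\|_F^2+\|\Psi-\Psi_0\|_F^2\le\frac{C\sloc L}{n\,\phi^2(Cs)}.
\]
\end{theorem}

We always have $\sloc\le1+s$, and components that no predictor reaches contribute nothing.
If the number of residual edges within distance $j$ of any outcome is bounded by a fixed polynomial in $j$, then $\sloc\lesssim1+s^\Psi$.
This covers banded precision matrices, including the AR(1) and AR(2) examples of SSD, and lattices of fixed dimension.
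The prior is given no information about this structure.

\subsection{Lower bounds}

Consider parameters with at most $s$ edges, $\|\Psi\|_2\le1$ and eigenvalues of $\Omega$ in $[1/2,2]$.
Fix $a\in(0,1)$.
We say that a loss \emph{has lower bound $v$} if every estimator incurs loss at least $c_av$, with probability at least $1/2$, at some such parameter.
Here $c_a>0$ depends only on $a$.

\begin{proposition}[Optimality]\label{prop:lower}
Let $2\le s\le n/L$, and let $N$ be large enough in terms of $a$.
\begin{enumerate}
\item[(a)] If $Q\ge sN^a$, then $\|\hat\Omega-\Omega\|_\off^2$ has lower bound $sL/n$ and $\|\hat\Omega-\Omega\|_F^2$ has lower bound $(q+sL)/n$.
\item[(b)] If $pq\ge sN^a$ and $a\le\|Xv\|^2/(n\|v\|^2)\le1/a$ for all $2s$-sparse $v\ne0$, then $n^{-1}\|X(\hat B-B)\|_F^2$ and $\|\hat\Psi-\Psi\|_F^2$ have lower bound $sL/n$, even if $\Omega=I$ is known.
\item[(c)] If $q\ge sN^a$ and $\|X_1\|^2=n$, then $n^{-1}\|X(\hat B-B)\|_F^2$ has lower bound $sL/n$, even if $\Psi$ is known and has one non-zero entry.
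\end{enumerate}
\end{proposition}

Parts (a) and (b) match Theorem~\ref{thm:global}.
Part (b) also shows that knowing $\Omega_0$ would not improve the order of the rate in Theorem~\ref{thm:local} for banded graphs.
Part (c) uses a star centered at the affected outcome, so nearby residual edges cannot be left out of $\sloc$.

\section{Discussion}\label{sec:discussion}

Apart from the unavoidable cost of $q$ variances, the error of the cgSSL posterior depends on the ambient dimensions only through a logarithm.
For the direct effects, it is governed by the part of the residual graph near the affected outcomes.

Some limits remain.
Theorem~\ref{thm:local} has a local rate but retains the global condition $sL\le cn$.
Our $\beta$ may be close to one, so the gain can be small for graphs with exponential growth.
We have shown the logarithm to be sharp only in the regimes of Proposition~\ref{prop:lower}.
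Finally, B1--B2, like \eqref{eq:tuning}, do not include the default settings of SSD's software.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE\textbf{Supplementary Materials}}\end{center}

Sections S1--S4 prove Theorem~\ref{thm:global}, Lemma~\ref{lem:dim} and the corollaries.
Section S5 proves Theorem~\ref{thm:local}, and Section S6 proves Proposition~\ref{prop:lower}.

\section{Preliminaries}

The constants $C,C_1,C_2,\dots$ depend only on $A$, and $C$ may change between lines.
We choose $c$ last.
Since $\log n\le L\le cn$ and $n\ge2$, a small $c$ makes $n$ and $N$ as large as needed.

Put $\Sigma_0=\Omega_0^{-1}$.
B3 gives $1/\omega_{0,kk}\le\Sigma_{0,kk}\le\kappa^2$, so
$\alpha_k:=\xi_1\omega_{0,kk}\in[N^{-3A},1]$.
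With $\varpi(S)=\prod_{e\in S}\varpi_e$, B1 gives
\begin{equation}\label{eq:prior}
\pi(S)\le\varpi(S),\qquad\sum_{|S|=j}\varpi(S)\le N^{-j/A},\qquad\pi(S_0)\ge N^{-As}/3,
\end{equation}
where the last bound uses $1\le\pi(\emptyset)\prod_e(1+\varpi_e)\le3\pi(\emptyset)$.

For a pair $h=(h_\Psi,h_\Omega)$ with $h_\Omega$ symmetric, define
\[
H_h(y)=\langle Xh_\Psi,y\rangle-\tfrac12\tr(yh_\Omega y^\top),\qquad y\in\mathbb R^{n\times q}.
\]
The density of $Y$ is $f_\vt=e^{H_\vt}/\int e^{H_\vt}$.

Let $V_0$ be the set of non-isolated outcomes, so $|V_0|\le2s$.
For $k\notin V_0$, column $k$ of $B_0$ vanishes, and $Y_k\sim N(0,I/\omega_{0,kk})$ is independent of the other columns.
Put $d_*=n/(28L)$.
Let $\cG$ be the event that
\begin{enumerate}
\item[(i)] $\|Y_k\|^2\le4n\kappa^2$ for every $k$;
\item[(ii)] $\omega_{0,kk}\dist^2(Y_k,\operatorname{span}J)\ge n/8$ for every $k\notin V_0$ and every set $J$ of at most $d_*$ other columns of $[X,Y]$.
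\end{enumerate}
Gaussian concentration bounds the failure probability of (i) by $qe^{-n/2}$.
Each quantity in (ii) is conditionally $\chi^2_\nu$ with $\nu\ge n/2$, and $\Pr(\chi_\nu^2\le\nu/4)\le(e^{3/4}/4)^{\nu/2}\le e^{-n/7}$.
There are at most $q(p+q)^{d_*}\le Ne^{n/14}$ pairs $(k,J)$.
Hence $P_0(\cG^c)\le2Ne^{-n/14}\le2e^{-r}$ for $L\le r\le n/28$.

\section{Removing the spikes}

Regard $z\in\mathbb R^\cE$ as a pair $(z_\Psi,z_\Omega)$ in which $z_\Omega$ has zero diagonal.
Define
\[
\zeta_k=\frac1\kappa\sum_j|z_{\Psi,jk}|+\sum_{k'\ne k}|z_{\Omega,kk'}|,\qquad
D(z)=(0,\diag\zeta),\qquad w(z)=n\kappa^2\sum_k\zeta_k .
\]
Let $F(\vt)=f_\vt(Y)e^{-\xi_1\tr\Omega}$ if $\Omega\succ0$, and $F(\vt)=0$ otherwise.

\begin{lemma}[Diagonal shift]\label{lem:shift}
On $\cG$, for all $\vt$, all $z$ and all $v\in[0,\infty)^q$,
\[
F\big(\vt+z+D(z)+(0,\diag v)\big)\ge\exp\Big\{-6w(z)-3n\kappa^2\sum_kv_k\Big\}F(\vt).
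\]
\end{lemma}

\begin{proof}
We may assume $\Omega\succ0$.
The increment of $\Omega$ is diagonally dominant, so positive definiteness is preserved.
The inequalities $2|\langle X_j,y_k\rangle|\le n\kappa+\|y_k\|^2/\kappa$ and $2|\langle y_k,y_{k'}\rangle|\le\|y_k\|^2+\|y_{k'}\|^2$ give
\[
|H_z(y)|\le\tfrac12\sum_k\zeta_k\|y_k\|^2+\tfrac12w\qquad\text{for all }y.
\]
So the increment of $H$ is at most $w/2$ everywhere, and the normalizing integral grows by a factor of at most $e^{w/2}$.
At $y=Y$, (i) shows that the increment is at least $-9w/2-2n\kappa^2\sum v_k$.
Finally, $\xi_1\tr\Omega$ grows by at most $w+n\kappa^2\sum v_k$.
\end{proof}

Let $\Pi^*$ be the posterior obtained when the spikes are point masses at zero.
Given $(S,\vt)$, write $\vt=u+z$, where $z$ collects the edge coordinates outside $S$.
Set $\vt^*=u+D(z)$, which has no edges outside $S$.

\begin{lemma}[Comparison]\label{lem:compare}
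On $\cG$, for every measurable $\mathcal B$ and every $t\ge0$,
\[
\Pi\big((S,\vt^*)\in\mathcal B\mid Y\big)\le9\,\Pi^*(\mathcal B\mid Y),\qquad\Pi(w(z)>t\mid Y)\le9e^{-t}.
\]
\end{lemma}

\begin{proof}
The posterior is proportional to $\pi(S)F(u+z)\mu_S(du)\nu_S(dz)$.
Here $\nu_S$ is the product of the spikes, and $\mu_S$ is the product of the slabs with Lebesgue measure on the diagonal.
Lemma~\ref{lem:shift}, applied with $z$ and with $-z$, gives
\[
e^{-6w}F(u-D(z))\le F(u+z)\le e^{6w}F(u+D(z)).
\]
The measure $\mu_S$ is invariant under diagonal shifts.
Under $\nu_S$, $w$ is a sum of independent exponential variables whose means total at most $1/10$, by B2.
Thus $\int e^{7w}d\nu_S\le10/3$ and $\int e^{-6w}d\nu_S\ge2/5$.
Using the upper bound in the numerator of Bayes' formula and the lower bound in the denominator gives
\[
\int e^{w}\,1\{(S,\vt^*)\in\mathcal B\}\,d\Pi(\cdot\mid Y)\le\tfrac{25}{3}\,\Pi^*(\mathcal B\mid Y).
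\]
Both claims follow.
\end{proof}

\section{Dimension recovery}

\subsection{Cancelling the isolated outcomes}

Given $S$, let $W$ be the set of outcomes outside $V_0$ that meet an edge of $S$, and put $V=V_0\cup W$.
Note that $|W|\le2|S|$.
Under $\Pi^*$, the likelihood factors into a density for $Y_V$, with parameter $\vt_V=(\Psi_{\cdot V},\Omega_{VV})$, and one factor for each $k\notin V$.

Let $\varphi_\omega$ be the $N(0,I_n/\omega)$ density.
Put $\bar\varphi=\int\varphi_\omega\,\xi_1e^{-\xi_1\omega}d\omega$ and $\rho_k=\varphi_{\omega_{0,kk}}/\bar\varphi$.
Integrate out the diagonal outside $V$, and divide by the true density of $Y_{V_0}$ times $\prod_{k\notin V_0}\bar\varphi(Y_k)$.
This gives
\begin{equation}\label{eq:post}
\Pi^*(S,d\vt_V\mid Y)=\frac{\pi(S)}{\mathcal Z}\,\frac{f_{\vt_V}(Y_V)}{f_{\vt_{0,V}}(Y_V)}\prod_{k\in W}\rho_k(Y_k)\;P_S(d\vt_V).
\end{equation}
Here $\mathcal Z$ is the normalizing constant.
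The measure $P_S$ is the product of the slabs on $S$ and the exponentials on $V$, restricted without renormalization to $\Omega_{VV}\succ0$.

Write $p_\nu$ for the $\mathrm{Gamma}(\nu,1)$ density and $x=\omega_{0,kk}\|y\|^2/2$.
Direct integration gives
\[
\rho_k(y)=\frac{e^{\alpha_k}}{\alpha_k}(x+\alpha_k)\,p_{n/2+1}(x+\alpha_k).
\]
We have $xp_\nu(x)=\nu p_{\nu+1}(x)\le\nu$, and $x+\alpha_k\le2x$ for $x\ge1$.
Therefore
\begin{equation}\label{eq:rho}
\rho_k\le N^{3A+2},\qquad
\int_0^\infty\rho_k(y/t)\,1\{\omega_{0,kk}\|y/t\|^2\ge2\}\,\frac{dt}t\le\frac e{\alpha_k}.
\end{equation}

\begin{lemma}[Denominator]\label{lem:denom}
On $\cG$, $\mathcal Z\ge e^{-C_1sL}$.
\end{lemma}

\begin{proof}
Keep only $S=S_0$, for which $W=\emptyset$, and put $t=1/(n\kappa^2)$.
Consider the parameters $\vt_0+z+D(z)+(0,\diag v)$ with $z\in[-t,t]^{S_0}$ and $v\in[0,t]^{V_0}$.
This set is a shear of a box and has volume at least $t^{3s}$.
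On it $w\le2s$, so Lemma~\ref{lem:shift} gives $F\ge e^{-18s}F(\vt_0)$.
By B3 and $|\omega_{0,kk'}|\le\max_k\omega_{0,kk}$, each slab density there is at least $N^{-A}e^{-2}/2$.
Also $\xi_1e^{-\xi_1\omega_{0,kk}}\ge N^{-A}/e$ for $k\in V_0$.
Multiply these bounds and use \eqref{eq:prior}.
\end{proof}

\subsection{The gain from attaching new outcomes}

\begin{lemma}[Mass of one model]\label{lem:model}
For every $S$, $\E_0[\Pi^*(S\mid Y)1_\cG]\le e^{C_1sL}\,\pi(S)\,N^{|S|/(2A)}$.
\end{lemma}

\begin{proof}
Let $d_k$ be the number of edges of $S$ meeting outcome $k$.
Call $k\in W$ \emph{light} if $d_k\le d_*$, and \emph{heavy} otherwise.
Let $\cG_S$ be the event that $\omega_{0,kk}\|Y_k\|^2\ge2$ for all $k\in W$, and that the inequality in (ii) holds for each light $k$ with $J$ its set of neighbors in $S$.
This event depends only on $Y_V$ and contains $\cG$.
By \eqref{eq:post} and Lemma~\ref{lem:denom}, it suffices to prove
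\[
\mathcal J:=\int\E_{\vt_V}\Big[1_{\cG_S}\prod_{k\in W}\rho_k(Y_k)\Big]P_S(d\vt_V)\le N^{|S|/(2A)}.
\]
We drop the subscript $V$ for the rest of this proof.

\textbf{Averaging over scales.}
For $t\in[1,e]^W$, let $T$ be diagonal with entries $t_k$ on $W$ and $1$ on $V_0$.
If $Y$ has parameter $\vt$, then $YT^{-1}$ has parameter $(\Psi T,T\Omega T)$.
This map is a bijection of the parameters supported on $S$, and it does not increase the density of $P_S$.
Its Jacobian is $\prod_{k\in W}t_k^{2+d_k}\le e^{6|S|}$.
Moreover, $YT^{-1}\in\cG_S$ implies $Y\in\cG_S$.
Changing variables therefore gives
\[
\mathcal J\le e^{6|S|}\int\E_\vt\Big[1_{\cG_S}(Y)\prod_{k\in W}\rho_k(Y_k/t_k)\,1\{\omega_{0,kk}\|Y_k/t_k\|^2\ge2\}\Big]P_S(d\vt).
\]
Average over $t$ with the probability measure $\prod dt_k/t_k$.
By \eqref{eq:rho},
\begin{equation}\label{eq:J}
\mathcal J\le e^{6|S|}\prod_{k\in W}\frac e{\alpha_k}\int P_\vt(\cG_S)\,P_S(d\vt).
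\end{equation}

\textbf{Cancelling the factors $1/\alpha_k$.}
Under $P_\vt$, the rows of $E=Y\Omega-X\Psi$ are independent $N(0,\Omega)$.
The vector $E_k/\omega_{kk}$ is $Y_k$ plus a combination of its neighbors.
So on $\cG_S$, every light $k$ satisfies
\[
\|E_k\|^2/\omega_{kk}\ge n\omega_{kk}/(8\omega_{0,kk}).
\]
Let $\Gamma=(\omega_{kk'}/\sqrt{\omega_{kk}\omega_{k'k'}})$, indexed by the light outcomes.
Its entries are at most one in absolute value, so $\|\Gamma\|_2\le1+d_*\le n$.
Hence
\[
\E_\vt\exp\Big\{\sum_{k\text{ light}}\frac{\|E_k\|^2}{4n\omega_{kk}}\Big\}=\det\Big(I-\frac\Gamma{2n}\Big)^{-n/2}\le e^{\tr\Gamma/2}.
\]
Markov's inequality gives $P_\vt(\cG_S)\le\prod_{k\text{ light}}\exp\{1/2-\omega_{kk}/(32\omega_{0,kk})\}$.
Each factor has $\mathrm{Exp}(\xi_1)$ integral at most $32e^{1/2}\alpha_k\le e^4\alpha_k$.
There are at most $2|S|/d_*$ heavy outcomes, each with $1/\alpha_k\le N^{3A}$.
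Thus \eqref{eq:J} yields
$\mathcal J\le e^{16|S|}N^{168A|S|L/n}$,
which is at most $N^{|S|/(2A)}$ for small $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Put $m=2A(C_1+1)r/L$.
Lemma~\ref{lem:model} and \eqref{eq:prior} give
\begin{equation}\label{eq:size}
\E_0[\Pi^*(|S|>m\mid Y)1_\cG]\le e^{C_1sL}\sum_{j>m}N^{-j/(2A)}\le2e^{-r}.
\end{equation}
Apply Lemma~\ref{lem:compare} and add $P_0(\cG^c)$.
\end{proof}

\section{Proofs of dimension-free contraction}

\subsection{The likelihood in the Fisher metric}

Write $Y=XB_0+Z\Omega_0^{-1/2}$, where $Z$ is standard Gaussian under $P_0$.
For a direction $h$, put
\[
G_h=X(h_\Psi-B_0h_\Omega)\Omega_0^{-1/2},\qquad K_h=\Omega_0^{-1/2}h_\Omega\Omega_0^{-1/2},\qquad|h|^2=\|G_h\|_F^2+\tfrac n2\|K_h\|_F^2 .
\]
The centered statistic
\[
\Xi(h)=H_h(Y)-\E_0H_h(Y)=\langle G_h,Z\rangle-\tfrac12\langle K_h,Z^\top Z-nI\rangle
\]
has variance $|h|^2$.
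The log-likelihood ratio of $\vt_0+h$ to $\vt_0$ is $\Lambda(h)=\Xi(h)-\cD(h)$, where $\cD(h)=\log\E_0e^{\Xi(h)}$.
The function $\cD$ is convex, and both it and its gradient vanish at zero.
If $\Omega_0+h_\Omega\not\succ0$, then $\cD(h)=\infty$ and $e^{\Lambda(h)}=0$.

Fix $\varepsilon=1/(160A)$.
For $\delta>0$, define the convex set $\cN=\{h:\|K_h\|_2\le\delta,\ \|G_h\|_2\le\delta\sqrt n\}$.
It contains every $h$ with $|h|\le\delta\sqrt{n/2}$.

\begin{lemma}[Curvature and noise]\label{lem:fisher}
There is $\delta\in(0,1/2]$, depending only on $A$, with the following properties.
\begin{enumerate}
\item[(a)] For $h\in\cN$ and all $g$, $(1-\varepsilon^2)|g|^2\le\nabla^2\cD(h)[g,g]\le(1+\varepsilon^2)|g|^2$.
In particular, $|h|^2/4\le\cD(h)\le|h|^2$ on $\cN$.
\item[(b)] Let $\mathcal H$ be a linear space of dimension $d$, and let $0<u\le\delta\sqrt{n/2}$.
With probability at least $1-5^de^{-u^2}$, $|\Xi(h)|\le4u|h|$ for all $h\in\mathcal H$.
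\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=(I+K_h)^{-1}$.
Under $\vt_0+h$, $Z$ has mean $G_hR$ and row covariance $R$.
The Hessian is the variance of $H_g$ under this law, namely
\[
\|(G_g-G_hRK_g)R^{1/2}\|_F^2+\tfrac n2\|R^{1/2}K_gR^{1/2}\|_F^2 .
\]
On $\cN$ we have $\|R-I\|_2\le2\delta$ and $\|G_hRK_g\|_F\le3\delta|g|$.
So this variance is $(1+O(\delta))|g|^2$ with an absolute constant, proving (a).

For $|h|=1$, (a) gives $P_0(\Xi(h)>2u)\le e^{\cD(uh)-2u^2}\le e^{-u^2}$.
Since $\Xi$ vanishes on directions of seminorm zero, we may quotient them out.
The unit sphere then has a $1/2$-net with at most $5^d$ points.
The supremum of a linear form over the sphere is at most twice its maximum over the net, proving (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

Let $\P^*$ be the joint law of $Y\sim P_0$ and $(S,\vt^*)\sim\Pi^*(\cdot\mid Y)$.
Write $\vt^*-\vt_0=h+h'$.
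Here $h'$ consists of the diagonal entries outside $V$, and $h$ is the rest.
For $k\notin V$ put $\Delta_k=\omega^*_{kk}/\omega_{0,kk}-1$.
Then $G_{h'}=0$, the matrix $K_{h'}$ is diagonal with entries $\Delta_k$ outside $V$, and the likelihood ratio in \eqref{eq:post} is $e^{\Lambda(h)}$.

\textbf{The active block.}
There are at most $N^{3m}$ sets with $|S|\le m$.
For each, $h$ lies in a linear space of dimension at most $3(m+s)$.
Take $u^2=C_2r$ with $C_2$ large, and then $c$ so small that $32u\le\delta\sqrt{n/2}$.
By Lemma~\ref{lem:fisher}(b), $|\Xi(h)|\le4u|h|$ on all these spaces with probability at least $1-e^{-r}$.

If $|h|\ge32u$, convexity along the ray through $h$ gives $\cD(h)\ge8u|h|$, and so $\Lambda(h)\le-128u^2$.
On the intersection of this event with $\cG$, \eqref{eq:post}, \eqref{eq:rho} and Lemma~\ref{lem:denom} give
\[
\Pi^*(|S|\le m,\ |h|\ge32u\mid Y)\le e^{C_1sL}N^{2m(3A+2)}e^{-128C_2r}\le e^{-r}.
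\]

\textbf{The remaining diagonal.}
Given $Y$ and $(S,\vt^*_V)$, the $\omega^*_{kk}$ outside $V$ are independent Gamma variables with shape $n/2+1$ and rate $\|Y_k\|^2/2+\xi_1$.
This law does not depend on $S$.
We may therefore generate these variables for every $k\notin V_0$, using
\[
\Delta_k=\frac{\chi_k'^2}{\chi_k^2+2\alpha_k}-1,\qquad\chi_k^2=\omega_{0,kk}\|Y_k\|^2 .
\]
Under $\P^*$, the $\chi_k^2$ and $\chi_k'^2$ are independent chi-squares with $n$ and $n+2$ degrees of freedom.
By Gaussian concentration, the independent variables $t_k=1+|\chi_k-\sqrt n|+|\chi_k'-\sqrt n|$ satisfy $\E e^{t_k^2/C}\le2$.
So $\max t_k^2\le C(L+r)$ and $\sum t_k^2\le C(q+r)$ with probability at least $1-3e^{-r}$.
On that event $t_k\le\sqrt n/2$, which implies $|\Delta_k|\le20t_k/\sqrt n$.

Together with \eqref{eq:size}, we have shown that, with $\P^*$-probability at least $1-Ce^{-r}$,
\begin{equation}\label{eq:localized}
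|S|\le m,\qquad|h|^2\le Cr,\qquad\|K_{h'}\|_2^2\le Cr/n,\qquad\|K_{h'}\|_F^2\le C(q+r)/n .
\end{equation}

\textbf{Restoring the spikes.}
By Lemma~\ref{lem:compare}, \eqref{eq:localized} and $w\le r$ hold under $\Pi$, outside a set of expected posterior probability $Ce^{-r}$.
Now $\vt-\vt_0=h+h'+z-D(z)$.
The standard deviation of $\langle X_j,Y_k\rangle$ is at most $\sqrt n\kappa$.
By the Gaussian Poincar\'e inequality, that of $\langle Y_k,Y_{k'}\rangle$ is at most $2\sqrt n\kappa^2$, including when $k=k'$.
The triangle inequality for standard deviations gives
\begin{equation}\label{eq:spike}
|z-D(z)|\le2w/\sqrt n .
\end{equation}
Thus $\tilde h=h+z-D(z)$ has $|\tilde h|^2\le Cr$.
Since $K=K_{\tilde h}+K_{h'}$ and $\|K^\circ\|_F\le\|K_{\tilde h}\|_F$, all the claimed bounds on $K$ follow.
In particular, $\|K\|_2\le1/2$.
Finally,
\begin{equation}\label{eq:G}
G_{\tilde h}=G_{\vt-\vt_0}=X(B-B_0)\Omega_0^{1/2}(I+K),
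\end{equation}
so $\|X(B-B_0)\Omega_0^{1/2}\|_F\le2|\tilde h|$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ssd}]
Here $L\asymp\log(pq)$.
Take $\varpi_e$ to be the prior odds of edge $e$.
These sum to $o(1/(pq))$ and are bounded below by a fixed negative power of $N$, so B1 holds for some $A$.

Take $\kappa=\max\{n,pq\}^{1/2+t}$ with $0<t<\min\{b'-1/2,1/2\}$.
Then $npq\kappa=o(\lambda_0)$ and $nq^2\kappa^2=o(\xi_0)$, giving B2.
The true entries are bounded, $\lambda_1,\xi_1\to0$, and
$\E_0\|Y_k\|^2\le np\,a_1^2b_2^2+nb_2=o(n\kappa^2)$.
This gives B3.
Without a floor, the claim is Theorem~\ref{thm:global} with $r=sL$, combined with \eqref{eq:units}.

Imposing a floor conditions this posterior on $\Omega\succ\tau I$.
By the operator norm bound, the expected posterior probability of that event tends to one.
The two posteriors are therefore asymptotically equal in total variation.
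\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coef}]
Let $M=(\Psi-B_0\Omega)\Omega_0^{-1/2}$, so $XM=G_{\tilde h}$.
The matrix $M-z_\Psi\Omega_0^{-1/2}$ has at most $m+s$ non-zero rows.
Also $\|z_\Psi\Omega_0^{-1/2}\|_F\le w/n$ and $\|Xz_\Psi\Omega_0^{-1/2}\|_F\le w/\sqrt n$.
Since $\phi\le1$,
\begin{equation}\label{eq:M}
\|M\|_F\le\frac{\|G_{\tilde h}\|_F+2w/\sqrt n}{\sqrt n\,\phi(m+s)}.
\end{equation}
Now use $(B-B_0)\Omega_0^{1/2}=M(I+K)^{-1}$ and $(\Psi-\Psi_0)\Omega_0^{-1/2}=M+B_0\Omega_0^{1/2}K^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Put $T=n\min\{\ell,1\}/\max\{C,1/c\}$, with the constants of Theorem~\ref{thm:global}.
If $Y\sim P_{\vt_0}$ and $\vt$ is a posterior draw, then $\Pr(T>r)\le Ce^{-r}$ for all $r\ge sL$; for $r>cn$ the event is empty.
Hence $\E e^{T/2}\le e^{sL/2}+C$.
Changing the law of $Y$ to $P$ changes the joint law by relative entropy $\mathrm{KL}(P\|P_{\vt_0})$.
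The Donsker--Varadhan inequality gives $\E_PT/2\le\mathrm{KL}(P\|P_{\vt_0})+\log(e^{sL/2}+C)$.
\end{proof}

\section{Proof of local contraction}

We first work under $\P^*$, with $r=sL$.
By B4, $\|XB_0\|_2\le C\sqrt n$, and so
\begin{equation}\label{eq:equiv}
|g|^2\asymp\|Xg_\Psi\|_F^2+n\|g_\Omega\|_F^2\qquad\text{for all }g,
\end{equation}
with constants depending only on $A$.

For $j\ge0$, let $U_j\subset V_0$ be the set of outcomes within distance $j$ of $U_0$.
At most $q$ of these sets are distinct, and union bounds over $j$ refer to the distinct ones.
Let $\cE_j$ consist of all predictor--outcome pairs and all outcome pairs meeting $U_j$.
Put $s_j=1+|S_0\cap\cE_j|$, so $|U_j|\le2s_j$.

Split $\vt^*-\vt_0=g_j+b_j$.
The \emph{outer} part $b_j$ is the $U_j^c\times U_j^c$ block of $\Omega^*-\Omega_0$.
The \emph{inner} part $g_j$ consists of the coordinates in $\cE_j$ and the diagonal on $U_j$.
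On \eqref{eq:localized}, \eqref{eq:equiv} gives $|g_j|\le C|h|$.
Hence, for small $c$,
\begin{equation}\label{eq:inN}
g_j,\quad b_j,\quad g_j+b_j\ \in\ \tfrac12\cN\qquad\text{on \eqref{eq:localized}}.
\end{equation}

\subsection{Conditioning on the outer part}

\begin{lemma}[Inner error]\label{lem:inner}
With $\P^*$-probability at least $1-C/N$, \eqref{eq:localized} holds and
\[
|g_j|^2\le C\,\big|\nabla\cD(b_j)[g_j]\big|+Cs_jL\qquad\text{for all }j\ge0.
\]
\end{lemma}

\begin{proof}
For $T\subset\cE_j$ with $|T|\le m$, consider the directions supported on $T\cup(S_0\cap\cE_j)$ and the diagonal of $U_j$.
They form a space of dimension at most $|T|+3s_j$.
Apply Lemma~\ref{lem:fisher}(b) with $u^2=5(|T|+s_j)L$, which is permitted for small $c$.
There are at most $N^{3t}$ sets $T$ of size $t$.
So, on an event $\cG'$ of probability at least $1-2/N$, all these spaces satisfy
\begin{equation}\label{eq:noise}
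|\Xi(g)|\le4u|g|\le|g|^2/4+80(|T|+s_j)L .
\end{equation}

Fix $j$, and write $g=g_j$, $b=b_j$ and $I_j=|\nabla\cD(b)[g]|$.
Let $\mathcal B_j$ be the set on which \eqref{eq:localized} holds and $\varepsilon|g|^2/4>I_j+C_3s_jL$, with $C_3$ to be chosen.
Condition on $Y\in\cG'$, on $b$, and on $S'=S\setminus\cE_j$.
The posterior of $T=S\cap\cE_j$ and $g$ is then proportional to
\[
\pi(T\cup S')\,e^{\Lambda(g+b)}\,P^{\mathrm{in}}_T(dg),
\]
where $P_T^{\mathrm{in}}$ is the untruncated product prior for the inner part.
We may assume $b\in\frac12\cN$, since otherwise $\mathcal B_j$ has conditional probability zero by \eqref{eq:inN}.

\textbf{Denominator.}
Take $T_0=S_0\cap\cE_j$, and restrict each free coordinate of $g$ to $[0,N^{-3}]$.
By B2--B3, this box has prior mass at least $N^{-Cs_j}$.
On it $|g|\le C\sqrt n\,s_jN^{-3}\le1/N$, while $|b|\le\sqrt{nq}\le N$.
Lemma~\ref{lem:fisher}(a) and \eqref{eq:noise} give
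\[
\Lambda(g+b)-\Lambda(b)\ge-4\sqrt n|g|-2|b||g|-|g|^2\ge-7 .
\]
By B1, $\pi(T\cup S')\le\varpi(T)N^{As_j}\pi(T_0\cup S')$.
So the conditional probability of $\mathcal B_j$ is at most
\begin{equation}\label{eq:cond}
N^{C_4s_j}\sum_T\varpi(T)\int_{\mathcal B_j}e^{\Lambda(g+b)-\Lambda(b)}P_T^{\mathrm{in}}(dg),
\end{equation}
where $C_4$ does not depend on $C_3$.

\textbf{Numerator.}
On $\mathcal B_j$, \eqref{eq:inN} and Lemma~\ref{lem:fisher}(a) give
\begin{align*}
\Lambda(g+b)-\Lambda(b)&\le\Xi(g)+I_j-\tfrac12(1-\varepsilon^2)|g|^2,\\
\Lambda((1-\varepsilon)g)&\ge(1-\varepsilon)\Xi(g)-\tfrac12(1+\varepsilon^2)(1-\varepsilon)^2|g|^2 .
\end{align*}
Subtracting, and then using \eqref{eq:noise} and $80\varepsilon=1/(2A)$, we get
\begin{align*}
\Lambda(g+b)-\Lambda(b)-\Lambda((1-\varepsilon)g)
&\le\varepsilon\Xi(g)+I_j-\tfrac\varepsilon2|g|^2\\
&\le\frac{(|T|+s_j)L}{2A}-C_3s_jL .
\end{align*}
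With $C_3=C_4+3$, \eqref{eq:cond} is therefore at most
\[
N^{-2}\sum_T\varpi(T)N^{|T|/(2A)}\int e^{\Lambda((1-\varepsilon)g)}P_T^{\mathrm{in}}(dg).
\]
This expression does not involve $b$ or $S'$, so it also bounds $\Pi^*(\mathcal B_j\mid Y)$ on $\cG'$.
Its $P_0$-expectation is at most $2N^{-2}$, by $\E_0e^\Lambda\le1$ and \eqref{eq:prior}.
A union bound over $j$ completes the proof.
\end{proof}

\subsection{Decay of the interaction}

Define the layers $a_0=g_0$ and $a_i=g_i-g_{i-1}$, and put
\[
x_i^2=\|Xa_{i,\Psi}\|_F^2+n\|a_{i,\Omega}\|_F^2 .
\]
The layers have disjoint supports, and only $a_0$ has a $\Psi$ part.
Thus $|g_j|^2\asymp\sum_{i\le j}x_i^2$.
Let $\gamma=1-A^{-2}$, and let $J_i$ be the coordinate projection onto $U_i$.

\begin{lemma}[Interaction]\label{lem:interaction}
On \eqref{eq:localized}, $|\nabla\cD(b_j)[g_j]|\le C\sum_{i\le j<l}\gamma^{l-i}x_ix_l$ for all $j$.
\end{lemma}

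\begin{proof}
We have $\Sigma_0=A^{-1}\sum_{k\ge0}(I-\Omega_0/A)^k$ and $\|I-\Omega_0/A\|_2\le\gamma$.
The $k$th power vanishes between outcomes more than $k$ steps apart.
For $l\ge1$, the rows of $a_{l,\Omega}$ indexed by $U_{l-1}$ vanish.
Hence
\begin{equation}\label{eq:decay}
\sqrt n\,\|J_i\Sigma_0a_{l,\Omega}\|_F\le A\gamma^{l-i}x_l\qquad(l\ge i).
\end{equation}

Write $b=b_j$ and $\Sigma_b=(\Omega_0+b_\Omega)^{-1}$.
By \eqref{eq:inN}, $\|\Sigma_b\|_2\le2A$.
The matrix $b_\Omega$ is $\sum_{l>j}a_{l,\Omega}$ plus a block on the outcomes unreachable from $U_0$, and $J_i\Sigma_0$ annihilates that block.
The identity $\Sigma_b-\Sigma_0=-\Sigma_0b_\Omega\Sigma_b$ therefore gives, for $i\le j$,
\[
e_i:=\sqrt n\,\|J_i(\Sigma_b-\Sigma_0)\|_F\le C\sum_{l>j}\gamma^{l-i}x_l .
\]
This step uses no decay property of $\Sigma_b$, so false edges in $b$ do no harm.

Let $M_b=X\Psi_0\Sigma_b$ and $M_0=XB_0$, both of operator norm at most $C\sqrt n$.
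Since $\Psi_0=\Psi_0J_0$, we have $\|M_b-M_0\|_F\le Ce_0\le Ce_i$.
Now $\nabla\cD(b)[a_i]=\E_{\vt_0+b}H_{a_i}-\E_0H_{a_i}$, which equals
\[
\langle Xa_{i,\Psi},M_b-M_0\rangle-\tfrac12\langle a_{i,\Omega},M_b^\top M_b-M_0^\top M_0\rangle-\tfrac n2\langle a_{i,\Omega},\Sigma_b-\Sigma_0\rangle .
\]
Each term is at most $Cx_ie_i$ in absolute value.
For the last term, this uses symmetry and the fact that every non-zero entry of $a_{i,\Omega}$ has its row or column in $U_i$.
Sum over $i\le j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

By Lemmas~\ref{lem:inner} and~\ref{lem:interaction}, with $\P^*$-probability at least $1-C/N$,
\[
\sum_{i\le j}x_i^2\le C\sum_{i\le j<l}\gamma^{l-i}x_ix_l+Cs_jL\qquad\text{for all }j\ge0 .
\]
For $\beta\in[\gamma,1)$, multiply by $(1-\beta)\beta^j$ and sum over $j$.
The left side becomes $\mathcal X=\sum_i\beta^ix_i^2$, which is finite because only finitely many layers are non-zero.
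Also $(1-\beta)\sum_j\beta^js_j=\sloc$.
For the cross terms, $\beta\ge\gamma$ and the Cauchy--Schwarz inequality give
\[
\sum_j\beta^j\!\sum_{i\le j<l}\gamma^{l-i}x_ix_l
\le\sum_{i<l}(l-i)\gamma^{(l-i)/2}(\beta^{i/2}x_i)(\beta^{l/2}x_l)
\le\mathcal X\sum_{k\ge1}k\gamma^{k/2}.
\]
Thus $\mathcal X\le C_5(1-\beta)\mathcal X+C\sloc L$, with $C_5$ independent of $\beta$.
Choose $\beta$ so that $C_5(1-\beta)\le1/2$.
Then $\mathcal X\le C\sloc L$.

We have $\|X(\Psi^*-\Psi_0)\|_F\le x_0\le\sqrt{\mathcal X}$.
By \eqref{eq:decay} with $i=0$,
\[
\|XB_0(\Omega^*-\Omega_0)\|_F\le C\sum_l\gamma^lx_l\le C\sqrt{\mathcal X}.
\]
Hence $\|G_{\vt^*-\vt_0}\|_F^2\le C\sloc L$.

Lemma~\ref{lem:compare} transfers these bounds and \eqref{eq:localized} to $\Pi$, together with $w\le L$.
The exceptional set has expected posterior probability at most $C/N$.
Equations \eqref{eq:spike} and \eqref{eq:G} give the bound on $X(B-B_0)$, and \eqref{eq:M} gives the bound on $B-B_0$.
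Finally, $\Psi^*-\Psi_0$ has at most $m+s\le Cs$ non-zero entries, so
\[
\|\Psi-\Psi_0\|_F\le\frac{x_0}{\sqrt n\,\phi(Cs)}+\frac wn .
\]
This completes the proof. \qed

\section{Proof of the lower bounds}

We use the sparse Varshamov--Gilbert lemma (Rigollet and H\"utter, 2023, Chapter 4).
For $1\le k\le D/8$, a set of size $D$ has a family of $k$-subsets with pairwise symmetric differences at least $k/2$ and log-cardinality at least $(k/8)\log(1+D/(2k))$.

Start from a base parameter, and add $t$ to the coordinates in one such subset.
Take $t^2=c'L/n$, with $c'$ small in terms of $a$, and use the following families.
\begin{enumerate}
\item[(a)] The base is $(0,I)$, and we choose $k=s$ of the $Q$ residual edges.
\item[(b)] The base is $(0,I)$, and we choose $k=s$ of the $pq$ direct effects.
\item[(c)] The base has $\Omega=I$ and the single effect $\psi_{11}=1$.
We choose $k=s-1$ of the $q-1$ residual edges at outcome $1$.
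\end{enumerate}
Since $st^2\le c'$, all these parameters belong to the class.
Each family has log-cardinality at least $c_a'sL$ for some $c_a'>0$.

Apply Lemma~\ref{lem:fisher}(a), with $A=2$ and any member of the family in the role of $\vt_0$.
The Kullback--Leibler divergence from that member to the base is at most $C_anst^2=C_ac'sL$.
Distinct members are separated by a constant multiple of $st^2$ in the relevant squared loss.
In (a) this is immediate, and in (b) it follows from the design condition.
In (c), if $v$ indicates the chosen edges, the first row of $B$ is $(1,-tv^\top)/(1-kt^2)$, which gives the separation.
Fano's inequality now gives each lower bound $sL/n$.

It remains to obtain the term $q/n$ in (a), which matters only when $q>sL$.
In that case $q$ is large.
Use the base $(0,I)$, choose $\lfloor q/8\rfloor$ of the $q$ diagonal entries, and take $t^2=c'/n$.
The log-cardinality is of order $q$, the divergences are at most $Cc'q$, and the squared separations are of order $c'q/n$.
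Fano's inequality applies again. \qed

\end{document}
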